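\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}
\title{\sffamily The cycles in the method of periodic projections\\
are optimal only for products of nonobtuse simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
It is known that no single functional characterizes the limit cycles of
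periodic projections onto $m\geq3$ convex sets. We ask whether the cycles
at least minimize a functional that may depend on the shapes of the sets,
but not on their positions. For convex bodies in a Hilbert space, we show
that a coercive functional with this property exists if and only if the
space is finite-dimensional and the bodies are orthogonal products of
homothetic copies of the same nonobtuse simplices. The cycles are then
shortest closed polygons through the sets, length being measured by the
support function of one of the bodies. These are also the only bodies for
which, whenever the sets meet, the method converges to the projection of
its starting point onto the intersection.
\end{abstract}

\section{Introduction}

Let $\HH\neq\{0\}$ be a real Hilbert space, let $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$ be its scalar product and norm, and write $P_C$ for the
projector onto a nonempty closed convex set $C$. Given $m$ such sets
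$C_1,\ldots,C_m$ and a point $x_0\in\HH$, the method of periodic
projections is the iteration
\begin{equation}\label{e:pocs}
(\forall n\in\NN)(\forall k\in\{0,\ldots,m-1\})\quad
x_{mn+k+1}=P_{C_{m-k}}x_{mn+k}.
\end{equation}
For vector subspaces, it converges to the projection of $x_0$ onto
$\bigcap_iC_i$, by theorems of von Neumann and Halperin \cite{Halp62}.
For convex sets, one of which is bounded, the successive sweeps converge
weakly to a \emph{cycle} \cite{Gubi67}, that is, to a tuple
$(y_1,\ldots,y_m)$ such that
\begin{equation}
(\forall i\in\{1,\ldots,m\})\quad y_i=P_{C_i}y_{i+1}.
\end{equation}
Here and below, the indices of the sets are read modulo $m$.

When $m=2$, the cycles are the minimizers of $\|y_1-y_2\|$ over
$C_1\times C_2$ \cite{Chen59}. When $m\geq3$, the obvious analogues, such
as the perimeter $\sum_i\|y_{i+1}-y_i\|$, fail \cite{Baus97,Kosm87}.
Baillon, Combettes, and Cominetti \cite{Bail12} proved that, if
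$\dim\HH\geq2$, no function on $\HH^m$ has the cycles as its minimizers
over $C_1\times\cdots\times C_m$ for all choices of the sets. Later work
has described cycles by other means, for instance as Nash equilibria
\cite{Comb21} or through their difference vectors \cite{Alwa21}, or has
replaced them by other tuples which do solve a minimization problem
\cite{Cens26}.

In \cite{Bail12}, one function has to serve all closed convex sets, and
the proof uses segments of every direction and length. Often, however,
only the positions of the sets vary. A typical constraint reads
$x-b_i\in K_i$, where $b_i$ is a measurement and $K_i$ is a tolerance
region fixed in advance. This leads to the following problem, which does
not seem to have been considered.

\begin{definition}
A \emph{convex body} is a bounded closed convex subset of $\HH$ with
nonempty interior. A function $\Phi\colon\HH^m\to\RR$ is a
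\emph{potential} for an ordered family $(K_1,\ldots,K_m)$ of convex
bodies if, whenever each $C_i$ is a translate of $K_i$, every cycle of
$(C_1,\ldots,C_m)$ minimizes $\Phi$ over $C_1\times\cdots\times C_m$. It
is \emph{coercive} if $\Phi(y_1,\ldots,y_m)\to+\infty$ as
$\max_{i,j}\|y_i-y_j\|\to+\infty$.
\end{definition}

\begin{question}\label{q:1}
Let $m\geq3$. Which families $(K_1,\ldots,K_m)$ of convex bodies have a
coercive potential?
\end{question}

No regularity is imposed on $\Phi$, and coercivity serves to discard
trivial potentials such as constants. We also allow $\Phi$ to have
minimizers which are not cycles. Both choices are discussed in
Remark~\ref{r:1}.

For some shapes the cycles do turn out to be optimal. Take any number of
homothetic acute triangles in the plane, and a traveler who may move only
in the three directions of their inner normals. Then every cycle yields a
shortest round trip visiting the triangles in the order used by
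\eqref{e:pocs}. For obtuse triangles or oblique parallelograms, there is
no coercive potential. For disks, every potential is constant off the
diagonal of $\HH^m$.

Question~\ref{q:1} is settled in Section~\ref{sec:2}: the admissible
shapes are the polytopes without obtuse dihedral angles, which were
classified by Coxeter \cite{Coxe34}, and they must all have the same
normals. In Section~\ref{sec:3}, we find all the perimeters that cycles
minimize and we relate the answer to the best approximation property of
\eqref{e:pocs}.

\section{The answer to Question~\ref{q:1}}\label{sec:2}

From now on, $m\geq3$ and $K_1,\ldots,K_m$ are convex bodies. The closed
ball with center $x$ and radius $r$ is $B(x;r)$, and the support function
of a set $K$ is $\sigma_K\colon x\mapsto\sup_{p\in K}\scal{p}{x}$. A unit
vector $u$ is an \emph{inner normal} of a convex body $K$ if there exist
$p\in K$ and $r>0$ such that
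\begin{equation}\label{e:normal}
B(p+ru;r)\subset K\subset\{x\in\HH\mid\scal{x-p}{u}\geq0\}.
\end{equation}
The set of inner normals of $K$ is $U(K)$. For a polytope, it consists of
the inward unit normals of the facets. A simplex is \emph{nonobtuse} if
any two distinct inner normals have a nonpositive scalar product, that
is, if no dihedral angle exceeds $\pi/2$. Segments are nonobtuse
simplices of dimension $1$.

\begin{lemma}\label{l:normals}
Let $K$ be a convex body. Then $K$ is the intersection of the half-spaces
that occur in \eqref{e:normal}. Moreover, for every $v\neq0$, there
exists $u\in U(K)$ such that $\scal{u}{v}>0$.
\end{lemma}
\begin{proof}
Let $x\notin K$, let $B(q;\rho)\subset K$ with $\rho>0$, and let
$\tau\in\left]0,1\right[$ be such that $\bar x=(1-\tau)q+\tau x$ is on
the boundary of $K$. By Stechkin's theorem \cite{Stec63}, the points of
$\HH$ that have a nearest point in a given nonempty closed set are dense.
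Hence there exists $w\in\operatorname{int}K$, with
$2\|w-\bar x\|<(1-\tau)\rho$, that has a nearest point $p$ in
$\HH\smallsetminus\operatorname{int}K$. Set $r=\|w-p\|\leq\|w-\bar x\|$
and $u=(w-p)/r$. Then $B(w;r)\subset K$, and a hyperplane supporting $K$
at $p$ is tangent to this ball. Thus \eqref{e:normal} holds. It gives
$\scal{q-p}{u}\geq\rho$, and so
\[
\tau\scal{x-p}{u}=\scal{\bar x-p}{u}-(1-\tau)\scal{q-p}{u}
\leq2\|w-\bar x\|-(1-\tau)\rho<0.
\]
This proves the first claim. If the second one failed for some $v$, then
$K$ would contain a half-line with direction $-v$.
\end{proof}

The negative part of the answer rests on the next property. It is
modeled on \cite[Theorem~2.1]{Bail12}, where the hypothesis is made for
all nonempty closed convex sets.

\begin{theorem}\label{t:descent}
Let $K$ be a convex body and let $\varphi\colon\HH\to\RR$ be such that
$\varphi(P_C0)\leq\varphi(z)$ for every translate $C$ of $K$ and every
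$z\in C$. Let $x\in\HH$. Then:
\begin{enumerate}
\item $\varphi(0)\leq\varphi(x)$.
\item If $u\in U(K)$ and $0\leq s<\scal{x}{u}$, then
$\varphi(su)\leq\varphi(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $r>0$ be the radius of a ball contained in $K$. Some translate
$C$ of $K$ contains $B(x;r)$, and $x'=P_C0$ then satisfies
$\varphi(x')\leq\varphi(x)$ and $\|x'\|\leq\max\{\|x\|-r,0\}$. Finitely
many such steps lead to $0$.

(ii): Translate $K$ so that \eqref{e:normal} holds with $p=0$. Set
$z_0=x$, $z_{n+1}=P_{K+z_n}0$, and $h_n=\scal{z_n}{u}$. Since
$z_n\in K+z_n$, neither $\varphi(z_n)$ nor $\|z_n\|$ increases with $n$.
The second inclusion in \eqref{e:normal} gives $h_{n+1}\geq h_n$, so that
$h_n\to h$ for some $h>s$. The first inclusion gives
$\|z_{n+1}\|\leq\|z_n+ru\|-r$, and hence
\[
(\|z_{n+1}\|+r)^2\leq(\|z_n\|+r)^2-2r(\|z_n\|-h_n).
\]
It follows that $\|z_n\|\to h$, and therefore that $\|z_n-hu\|\to0$.

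Now choose an integer $N\geq1$ such that $\delta=(h-s)/N\leq r$. For
every $t\geq0$, the translate $K+tu$ has $tu$ as its point of least norm
and $(t+\delta)u$ as an interior point. Consequently, for $n$ large,
\[
\varphi(su)\leq\varphi((s+\delta)u)\leq\cdots\leq
\varphi((h-\delta)u)\leq\varphi(z_n)\leq\varphi(x).\qedhere
\]
\end{proof}

We shall compare values of a potential by changing one point at a time,
as is done with improvement paths in game theory \cite{Mond96}.

\begin{corollary}\label{c:moves}
Let $\Phi$ be a potential for $(K_1,\ldots,K_m)$, let $y\in\HH^m$, and
let $i\in\{1,\ldots,m\}$. Then $\Phi(y)$ does not increase under either
of the following moves.
\begin{itemize}
\item[\textup{(a)}] Replace $y_i$ by $y_{i+1}$.
\item[\textup{(b)}] Replace $y_i$ by $y_{i+1}+su$, where $u\in U(K_i)$
and $0\leq s<\scal{y_i-y_{i+1}}{u}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $C_i$ be a translate of $K_i$ containing $y_i$, and let $y'$ be
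obtained from $y$ by replacing $y_i$ by $P_{C_i}y_{i+1}$. For $j\neq i$,
let $p_j$ maximize $\scal{\cdot}{y'_{j+1}-y'_j}$ over the weakly compact
set $K_j$, and set $C_j=K_j+y'_j-p_j$. Then $y'$ is a cycle of
$(C_1,\ldots,C_m)$ and $y\in C_1\times\cdots\times C_m$. Hence
\begin{equation}\label{e:revise}
\Phi(y')\leq\Phi(y).
\end{equation}
Since $y_i$ is arbitrary, Theorem~\ref{t:descent} applies to $K_i$ and to
the function that maps $x$ to the value of $\Phi$ when $y_i$ is replaced
by $y_{i+1}+x$.
\end{proof}

Each move brings a point closer to its successor. The key fact is that,
with at least three sets, these moves can be combined so as to drive two
points apart.

\begin{proposition}\label{p:gain}
Let $\Phi$ be a potential for $(K_1,\ldots,K_m)$, let $a\in\HH$, and set
$\psi_a\colon x\mapsto\Phi(a+x,a,\ldots,a)$. Then:
\begin{enumerate}
\item Let $J$ be an \emph{arc}, that is, a nonempty proper set of
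cyclically consecutive indices. If $y_i=a+x$ for $i\in J$ and $y_i=a$ for
$i\notin J$, then $\Phi(y)=\psi_a(x)$.
\item If $u\in\bigcup_iU(K_i)$ and $0\leq s<\scal{x}{u}$, then
$\psi_a(su)\leq\psi_a(x)$.
\item Let $j\notin\{i,i+1\}$, let $u\in U(K_i)$, let $v\in U(K_j)$, and
suppose that $c=\scal{u}{v}>0$. If $0\leq s<t/c$, then
$\psi_a(su)\leq\psi_a(tv)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Move (a) turns the arc $\{j,\ldots,k\}$ into $\{j,\ldots,k-1\}$ if
it has at least $2$ elements, and into $\{j-1,\ldots,k\}$ if it has at
most $m-2$ elements. Thus every arc can be shrunk to a singleton, and can
be grown from one. Since $m\geq3$, we can also pass from $\{j\}$ to
$\{j-1,j\}$ and then to $\{j-1\}$. Hence every arc can be reached from
every other one, and all arcs give the same value of $\Phi$.

(ii): Use (i) with $J=\{i\}$, where $u\in U(K_i)$, and move (b).

(iii): In view of (ii), we may assume that $c<1$. Relabel the indices
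cyclically so that $i=m$ and $2\leq j\leq m-1$. By (i), this does not
alter $\psi_a$. Define a linear operator on the span of $u$ and $v$ by
\begin{equation}
L(\alpha u+\beta v)=(\alpha+c\beta)u+(1-c^2)\beta v.
\end{equation}
Let $x=\alpha u+\beta v$ with $\alpha\geq0$ and $\beta>0$, let
$\theta\in\left]0,1\right[$, and write $\theta Lx=\alpha'u+\beta'v$. Then
\[
0<\alpha'<\scal{x}{u}\quad\text{and}\quad
0<\beta'<(1-c^2)\beta<\scal{x-\alpha'u}{v}.
\]
Start from $y=(a,a+x,\ldots,a+x)$. Use (b) to replace $y_m$ by
$a+\alpha'u$, and (a) to copy this point into all positions from $m-1$
down to $j+1$, if any. Next, use (b) to replace $y_j$ by
$a+\alpha'u+\beta'v$, and (a) to copy this point into all positions from
$j-1$ down to $2$, if any. Finally, use (a) to copy $y_1=a$ into
positions $m,\ldots,j+1$. By (i), we obtain
$\psi_a(\theta Lx)\leq\psi_a(x)$. By induction,
\[
(\forall n\in\NN)\quad\psi_a\big(\theta^nL^n(tv)\big)\leq\psi_a(tv).
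\]
On the other hand,
\[
L^n(tv)=\frac tc\big(1-(1-c^2)^n\big)u+t(1-c^2)^nv\to\frac tc\,u.
\]
We can therefore choose $n$, and then $\theta$, so that
$\scal{\theta^nL^n(tv)}{u}>s$. The claim now follows from (ii).
\end{proof}

The positive part of the answer rests on the identity below. It says that
$P_Cx$ is a gate from $x$ into $C$, in the sense of \cite{Dres87}, for an
asymmetric distance. The mechanism is a known one. It is the least
element property of linear systems with nonpositive off-diagonal
coefficients \cite{Cott72}, which also underlies the reflection maps of
queueing theory \cite{Chen91,Harr81}. The same angle condition appears in
the description of cones with order-preserving projectors \cite{Isac86}.

\begin{lemma}\label{l:gate}
Suppose that $\dim\HH=d<+\infty$, let $\Delta$ be a nonobtuse simplex of
dimension $d$, and let $C=b+\rho\Delta$, where $b\in\HH$ and $\rho\geq0$.
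Then
\begin{equation}\label{e:gate}
(\forall x\in\HH)(\forall z\in C)\quad
\sigma_\Delta(x-z)=\sigma_\Delta(x-P_Cx)+\sigma_\Delta(P_Cx-z).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\rho>0$. Let $u_0,\ldots,u_d$ be the inner normals of
$\Delta$. Any $d$ of them are linearly independent, and
$\sum_k\kappa_ku_k=0$ for some numbers $\kappa_k>0$. Set $p=P_Cx$. Then
$p-x=\sum_k\lambda_ku_k$, where $\lambda_k\geq0$, and $\lambda_k=0$
unless $p$ lies on the $k$th facet of $C$. In particular, some
$\lambda_k$ vanishes. After adding a multiple of $(\kappa_k)$ to the
coefficients, we can also write $z-p=\sum_k\mu_ku_k$, where $\mu_k\geq0$
and $J=\{k\mid\mu_k=0\}$ is nonempty.

For each $k$, the vectors $(-u_l)_{l\neq k}$ generate the normal cone to
$\Delta$ at a vertex, and $\sigma_\Delta$ is linear on this cone. It is
therefore enough to find $k\in J$ such that $\lambda_k=0$. Suppose that
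there is none. Then $J\neq\{0,\ldots,d\}$ and
\[
(\forall k\in J)\quad
0\leq\scal{z-p}{u_k}=\sum_{l\notin J}\mu_l\scal{u_l}{u_k}.
\]
No term on the right is positive, so $u_k\perp u_l$ for $k\in J$ and
$l\notin J$. But then $\sum_{k\in J}\kappa_ku_k=0$, which contradicts
linear independence.
\end{proof}

We can now answer Question~\ref{q:1}.

\begin{theorem}\label{t:main}
Let $m\geq3$ and let $K_1,\ldots,K_m$ be convex bodies in $\HH$. Then the
following are equivalent.
\begin{enumerate}
\item $(K_1,\ldots,K_m)$ has a coercive potential.
\item If $i\neq j$, $u\in U(K_i)$, and $v\in U(K_j)$, then $u=v$ or
$\scal{u}{v}\leq0$.
\item $\HH$ is the orthogonal sum of finite-dimensional subspaces
$\HH_1,\ldots,\HH_q$, and each $\HH_k$ contains a nonobtuse simplex
$\Delta_k$ of dimension $\dim\HH_k\geq1$, in such a way that
\[
(\forall i\in\{1,\ldots,m\})\quad
K_i=b_i+\rho_{i,1}\Delta_1+\cdots+\rho_{i,q}\Delta_q
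\]
for some $b_i\in\HH$ and some $\rho_{i,k}>0$.
\item The function $y\mapsto\sum_{i=1}^m\sigma_{K_1}(y_{i+1}-y_i)$ is a
potential for $(K_1,\ldots,K_m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Suppose that (ii) fails for two indices, and add a
third index. List the three in increasing cyclic order as $i_0,i_1,i_2$,
starting so that the offending normals are $v_0\in U(K_{i_0})$ and
$v_1\in U(K_{i_1})$. Set $i_{n+3}=i_n$ for every $n\in\NN$. Counting
upward from $i_{n+1}$, one meets $i_{n+2}$ before $i_n$. Hence
\begin{equation}\label{e:indices}
i_n\notin\{i_{n+1},i_{n+1}+1\}.
\end{equation}
By Lemma~\ref{l:normals}, we can extend $(v_0,v_1)$ to a sequence such
that
\begin{equation}\label{e:chain}
(\forall n\in\NN)\quad v_n\in U(K_{i_n})\quad\text{and}\quad
c_n=\scal{v_n}{v_{n+1}}>0.
\end{equation}

We claim that this can be done with $c_0\cdots c_n\to0$. If
$\scal{v_n}{v_{n+2}}\leq0$ for every $n$, then
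$c_n+c_{n+1}\leq\|v_n+v_{n+2}\|\leq\sqrt2$, so that $c_nc_{n+1}\leq1/2$
and the claim holds. Otherwise, let $k$ be the least index such that
$\scal{v_k}{v_{k+2}}>0$. Then $v_k\neq v_{k+1}$. Indeed, this is our
assumption if $k=0$, and it follows from
$\scal{v_{k-1}}{v_{k+1}}\leq0<\scal{v_{k-1}}{v_k}$ if $k\geq1$. Redefine
the sequence by $v_{n+3}=v_n$ for $n\geq k$. Then \eqref{e:chain} still
holds and the factor $c_k<1$ occurs infinitely often. This proves the
claim.

Let $\Phi$ be any potential and let $a\in\HH$. By \eqref{e:indices} and
repeated use of Proposition~\ref{p:gain}(iii), we have, whenever $k<l$,
\begin{equation}\label{e:growth}
0\leq s<\frac{t}{c_k\cdots c_{l-1}}\quad\Rightarrow\quad
\psi_a(sv_l)\leq\psi_a(tv_k).
\end{equation}
Thus $\{x\in\HH\mid\psi_a(x)\leq\psi_a(v_0)\}$ is unbounded, and $\Phi$
is not coercive.

(ii)$\Rightarrow$(iii): By (ii) and the second claim of
Lemma~\ref{l:normals}, the sets $U(K_i)$ are all equal to one set $U$,
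whose distinct elements have nonpositive scalar products. Translate $K_1$
so that $B(0;r)\subset K_1\subset B(0;R)$ with $r>0$. If $F\subset U$ is
finite, then $x=-r\sum_{u\in F}u$ satisfies $\scal{x}{v}\geq-r$ for every
$v\in U$, and so $x\in K_1$ by Lemma~\ref{l:normals}. Hence
$\|\sum_{u\in F}u\|\leq R/r$ for every such $F$, and therefore
$\|\sum_{u\in F}\pm u\|^2\leq4R^2/r^2$ for all signs. Averaging over the
signs gives $\operatorname{card}F\leq4R^2/r^2$. Thus $U$ is finite. By
Lemma~\ref{l:normals}, $\HH$ is the convex cone generated by $U$. In
particular, $\dim\HH<+\infty$, and $\sum_{u\in U}\kappa_uu=0$ for some
numbers $\kappa_u>0$.

The rest is Coxeter's argument \cite{Coxe34}, which we recall. Join two
elements of $U$ when their scalar product is negative, let
$S_1,\ldots,S_q$ be the connected components of this graph, and let
$\HH_k$ be the span of $S_k$. These subspaces are mutually orthogonal, so
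$\sum_{u\in S_k}\kappa_uu=0$. Up to a factor, this is the only linear
relation on $S_k$. Indeed, given a relation
$\sum_{u\in S_k}\lambda_uu=0$, we can add a multiple of $(\kappa_u)$ to
achieve $\min_u\lambda_u=0$. If $\lambda_v=0$, taking the scalar product
with $v$ shows that $\lambda$ vanishes at the neighbors of $v$. Hence
$\lambda=0$. It follows that $\operatorname{card}S_k=\dim\HH_k+1$. By
Lemma~\ref{l:normals}, each $K_i$ is therefore the sum over $k$ of a
simplex in $\HH_k$ whose set of inner normals is $S_k$. Simplices with
the same inner normals are positively homothetic, and (iii) follows.

(iii)$\Rightarrow$(iv): Let $C_i$ be a translate of $K_i$ for each $i$,
let $y$ be a cycle, and let $z\in C_1\times\cdots\times C_m$. Fix $k$ and
set $\sigma=\sigma_{\Delta_k}$. The projectors act separately on the
components in $\HH_1,\ldots,\HH_q$, and $\sigma$ depends only on the
component in $\HH_k$. Hence Lemma~\ref{l:gate} and subadditivity yield
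\[
\sigma(y_{i+1}-y_i)+\sigma(y_i-z_i)=\sigma(y_{i+1}-z_i)
\leq\sigma(y_{i+1}-z_{i+1})+\sigma(z_{i+1}-z_i).
\]
Summing over $i$, we obtain
\begin{equation}\label{e:perimeter}
\sum_{i=1}^m\sigma_{\Delta_k}(y_{i+1}-y_i)\leq
\sum_{i=1}^m\sigma_{\Delta_k}(z_{i+1}-z_i).
\end{equation}
Finally,
$\sigma_{K_1}=\scal{b_1}{\cdot}+\sum_k\rho_{1,k}\sigma_{\Delta_k}$, and
the linear term sums to $0$ around a closed polygon.

(iv)$\Rightarrow$(i): If $B(b;r)\subset K_1$, then
$\sigma_{K_1}\geq\scal{b}{\cdot}+r\|\cdot\|$. The function in (iv) is
thus at least $r\sum_i\|y_{i+1}-y_i\|$.
\end{proof}

\begin{remark}\label{r:1}
Let us return to the formulation of Question~\ref{q:1}.
\begin{enumerate}
\item If $\dim\HH<+\infty$, much less than coercivity is needed. Suppose
that condition (ii) of Theorem~\ref{t:main} fails. Since the sequence in
\eqref{e:chain} has a cluster point, there exist $k<l$ such that
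$\scal{v_k}{v_l}>1/2$ and $c_k\cdots c_{l-1}<1/4$. By
Proposition~\ref{p:gain}(ii) and \eqref{e:growth}, the function
$t\mapsto\psi_a(tv_k)$ is nondecreasing for $t>0$ and
\[
\psi_a(2tv_k)\leq\psi_a(4tv_l)\leq\psi_a(tv_k).
\]
Hence every potential is constant on each ray
$\{(a+tv_k,a,\ldots,a)\mid t>0\}$. In particular, the theorem remains
true if coercivity is replaced by the requirement that $\Phi$ be
continuous and vanish exactly on the diagonal.
\item For no family of convex bodies can one require that all the
minimizers of a potential be cycles. In that case \eqref{e:revise} would
be strict whenever $y'\neq y$, because $y$ is then not a cycle. So would
be the decrease under every move (a) that changes $y$. But the proof of
Proposition~\ref{p:gain}(i) exhibits a closed loop of such moves. This
argument also gives \cite[Theorem~2.3]{Bail12}.
\end{enumerate}
\end{remark}

For balls, a potential can detect only whether the sets meet.

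\begin{corollary}
Suppose that $\dim\HH\geq2$ and that $K_1,\ldots,K_m$ are balls. Then
every potential $\Phi$ is constant off the diagonal of $\HH^m$.
\end{corollary}
\begin{proof}
Every unit vector is an inner normal of every $K_i$. Suppose that
$0<\|x'\|<\|x\|$, and let $\alpha$ be the angle between $x$ and $x'$.
Choose $n\geq3$ and $\theta\in\left]0,1\right[$ such that
$(\theta\cos(\alpha/n))^n\|x\|=\|x'\|$. Along a polygonal spiral as in
\cite{Bail12}, $n$ moves (b) take $y_i$ from $y_{i+1}+x$ to $y_{i+1}+x'$.
Together with move (a), this shows that $\Phi$ does not increase when
$y_i$ is replaced by any point strictly closer to $y_{i+1}$.

Now let $x$ and $x'$ be any nonzero vectors, and let $s>\|x'\|$. Choose a
unit vector $u$ such that $0<\scal{u}{x/\|x\|}<\|x\|/s$. The previous
paragraph and Proposition~\ref{p:gain}(iii) give
$\psi_a(x')\leq\psi_a(su)\leq\psi_a(x)$. Hence $\psi_a$ has a constant
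value $\gamma$ on $\HH\smallsetminus\{0\}$. This value does not depend on
$a$, since $\psi_a(b-a)=\psi_b(a-b)$ by Proposition~\ref{p:gain}(i).

Let $y\in\HH^m$ satisfy $y_i\neq y_{i+1}$ for some $i$. Copying $y_i$
into all positions except $i+1$ shows that $\Phi(y)\geq\gamma$.
Conversely, if $\|b\|$ is large, we can pass from $(b,\ldots,b,y_m)$ to
$y$ by bringing the points in positions $m-1,\ldots,1$ in turn closer to
their successors. Hence $\Phi(y)\leq\gamma$.
\end{proof}

\section{Related optimality properties}\label{sec:3}

The perimeter in Theorem~\ref{t:main}(iv) is usually not invariant under
reversal of the polygon. We first show that it is the only possible one,
apart from the weights given to the factors.

\begin{theorem}\label{t:unique}
Suppose that condition \textup{(iii)} of Theorem~\ref{t:main} holds and
let $N\colon\HH\to\RR$ be sublinear. Then $y\mapsto\sum_iN(y_{i+1}-y_i)$
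is a potential for $(K_1,\ldots,K_m)$ if and only if $N$ is the support
function of $b+\rho_1\Delta_1+\cdots+\rho_q\Delta_q$ for some $b\in\HH$
and some $\rho_k\geq0$.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{e:perimeter}. Conversely, let $S_k$ be
the set of inner normals of $\Delta_k$ in $\HH_k$, set
$U=\bigcup_kS_k=U(K_m)$, and set $M\colon x\mapsto N(-x)$. Apply move (b)
in position $m$ to the tuple $(0,x,\ldots,x)$. Together with
subadditivity, this gives
\begin{equation}\label{e:split}
M(x)=sM(u)+M(x-su)\quad\text{if $u\in U$ and $0\leq s<\scal{x}{u}$}.
\end{equation}
Let $F\subset U$ be linearly independent and, for
$\lambda\in\left[0,+\infty\right[^F$, set
\[
g(\lambda)=\sum_{u\in F}\lambda_uM(u)-M\Big(\sum_{u\in F}\lambda_uu\Big).
\]
Fix $\lambda$. Since $g$ is continuous, there exists $\mu$ minimizing
$\sum_u\mu_u$ subject to $0\leq\mu\leq\lambda$ and $g(\mu)=g(\lambda)$.
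Set $x=\sum_u\mu_uu$. If $\mu\neq0$, then
$\sum_u\mu_u\scal{x}{u}=\|x\|^2>0$, so that $\scal{x}{u}>0$ for some
$u\in F$. Moreover, $\scal{x}{u}\leq\mu_u$, because distinct elements of
$U$ have nonpositive scalar products. By \eqref{e:split}, we can then
lower $\mu_u$ without changing $g(\mu)$, which is impossible. Hence
$\mu=0$ and $g(\lambda)=0$. The cones generated by the sets $F$ cover
$\HH$. Thus a sublinear function that yields a potential is determined by
its values on $-U$.

It remains to match these values. Let $\sum_{u\in S_k}\kappa_uu=0$, with
$\kappa_u>0$, be the linear relation on $S_k$, and set
\[
\rho_k=\frac{\sum_{u\in S_k}\kappa_uN(-u)}
{\sum_{u\in S_k}\kappa_u\sigma_{\Delta_k}(-u)}.
\]
The numerator is nonnegative by sublinearity, and the denominator is
positive because $\Delta_k$ has interior points in $\HH_k$. The numbers
$N(-u)-\rho_k\sigma_{\Delta_k}(-u)$ satisfy the same relation as the
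vectors $u\in S_k$, so they equal $\scal{a_k}{-u}$ for some
$a_k\in\HH_k$. With $b=\sum_ka_k$, the functions $N$ and
$\scal{b}{\cdot}+\sum_k\rho_k\sigma_{\Delta_k}$ agree on $-U$ and both
yield potentials. They are therefore equal.
\end{proof}

\begin{corollary}
Let $N$ be an equivalent norm on $\HH$. Then
$y\mapsto\sum_iN(y_{i+1}-y_i)$ is a potential for $(K_1,\ldots,K_m)$ if
and only if $\HH$ has a finite orthonormal basis in which every $K_i$ is
a product of intervals and $N$ is a weighted $\ell^1$ norm. In
particular, the Euclidean perimeter is a potential only if $\dim\HH=1$.
\end{corollary}
\begin{proof}
Such a potential is coercive, so Theorems~\ref{t:main} and~\ref{t:unique}
apply. The support function of $b+\sum_k\rho_k\Delta_k$ is a norm exactly
when this set is symmetric about $0$ and every $\rho_k$ is positive. The
only centrally symmetric simplices of positive dimension are segments.
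The converse follows from Theorem~\ref{t:unique}.
\end{proof}

We finally turn to sets that intersect. The limit of \eqref{e:pocs} is
then a common point, but in general not the one nearest to $x_0$. For two
half-spaces, this is known to depend on the sign of the scalar product of
their normals; see \cite{Ouya20}. Among convex bodies, the conclusion of
the von Neumann--Halperin theorem holds for exactly those shapes whose
cycles are optimal.

\begin{theorem}
The conditions of Theorem~\ref{t:main} are equivalent to the following
one. Whenever each $C_i$ is a translate of $K_i$,
$C=\bigcap_iC_i\neq\varnothing$, and $x_0\in\HH$, the sequence generated
by \eqref{e:pocs} converges to $P_Cx_0$.
\end{theorem}
\begin{proof}
Suppose that condition (iii) of Theorem~\ref{t:main} holds. We can treat
each factor separately, and thus assume that the sets $C_i$ are
homothetic to one nonobtuse simplex $\Delta\supset B(0;r)$, with $r>0$.
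Then $\sigma=\sigma_\Delta\geq r\|\cdot\|$. Set $p=P_Cx_0$. Applying
\eqref{e:gate} at each step with $z=p$ gives
\[
(\forall n\in\NN)\quad
\sigma(x_0-p)=\sum_{k=0}^{n-1}\sigma(x_k-x_{k+1})+\sigma(x_n-p).
\]
Hence $\sum_k\|x_k-x_{k+1}\|<+\infty$, the sequence converges to some
$\bar x\in C$, and
$\sigma(x_0-p)\geq\sigma(x_0-\bar x)+\sigma(\bar x-p)$. Since $C$ is a
point or a simplex with the same inner normals as $\Delta$,
\eqref{e:gate} also gives
$\sigma(x_0-\bar x)=\sigma(x_0-p)+\sigma(p-\bar x)$. Therefore
$\sigma(p-\bar x)+\sigma(\bar x-p)\leq0$, and $\bar x=p$.

Conversely, suppose that condition (ii) of Theorem~\ref{t:main} fails.
Take $i>j$, $u\in U(K_i)$, and $v\in U(K_j)$ such that
$c=\scal{u}{v}\in\left]0,1\right[$. Choose $C_i$ and $C_j$ so that
\eqref{e:normal} holds with $p=0$, for $u$ and $v$ respectively, and
choose the other translates so that they contain $0$ in their interiors.
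Let $x_0=-\varepsilon(u+v)$ with $\varepsilon>0$. Then $P_Cx_0=0$. All
the iterates have norm at most $2\varepsilon$, so for $\varepsilon$ small
only $P_{C_i}$ and $P_{C_j}$ can move them.

Set $A_u=\{x\in\HH\mid\scal{x}{u}\geq0\}$. The set $C_i/\varepsilon$ lies
between $B(ru/\varepsilon;r/\varepsilon)$ and $A_u$. Hence, for every
$x\in\HH$,
\[
\|P_{C_i/\varepsilon}x-P_{A_u}x\|^2\leq
\operatorname{dist}(x,C_i/\varepsilon)^2-\operatorname{dist}(x,A_u)^2
\to0\quad\text{as }\varepsilon\downarrow0.
\]
The same holds for $C_j$ and $A_v$. Set
$w_\varepsilon=P_{C_j}P_{C_i}x_0$. Since projectors are nonexpansive,
\[
w_\varepsilon/\varepsilon\to P_{A_v}P_{A_u}(-u-v)=c(u-cv).
\]
The scalar product of this limit with $u$ is $c(1-c^2)>0$. Thus, for
$\varepsilon$ small, $w_\varepsilon\neq0$ and
$w_\varepsilon\in B(ru;r)\subset C_i$. Hence $w_\varepsilon\in C$, and
the iteration stops at $w_\varepsilon\neq P_Cx_0$.
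\end{proof}

\end{document}
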